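# One Sweep Suffices: Eigenvalue Universality for the Jones–Osipov–Rokhlin Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast sampler of Jones, Osipov and Rokhlin multiplies an $n\times n$ Fourier matrix by sweeps, each consisting of a random permutation and $n-1$ random plane rotations. Its output is singular with respect to Haar measure until $n/2$ sweeps have been made. This paper proves that, in even dimensions, one sweep already brings the local eigenvalue statistics to equilibrium: all bulk correlation functions converge to those of the sine process. A quantitative comparison with Haar measure holds at every scale down to below the mean spacing, with an error rate that is optimal up to logarithms. The Fourier matrix may be replaced by any orthogonal matrix whose entries are at most $n^{-1/2+o(1)}$ in modulus. The proof bounds expected characters directly.

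## 1 Introduction

Jones, Osipov and Rokhlin (2011) proposed a cheap substitute for a uniformly random orthogonal matrix. Sepehri (2016) examined it with tests of goodness-of-fit and found an asymmetry. A test using the whole matrix detected non-uniformity after one iteration. The tests based on eigenvalues detected nothing, although one of them was the most powerful on the benchmark chains.

That paper treats this as a weakness of the tests. A natural question is whether there is anything for them to find. *Does a single iteration already give the eigenvalue statistics of a Haar matrix, even at the scale of individual spacings?*

Earlier work does not reach this scale. Sepehri (2026) bounds the Wasserstein mixing time of a chain of sweeps by $O(n\log n)$ sweeps. Pillai, Smith and Vaikuntanathan (2026) show that Kac's walk fools polynomials of low degree long before it mixes. Fourier-type matrices are known to imitate Haar matrices in polynomials of fixed degree (Anderson and Farrell, 2014; Gorini et al., 2026). Resolving individual eigenvalues, however, takes degree of order $n$.

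Killip and Nenciu (2004) obtain the exact Haar spectrum from $O(n)$ rotations with specially tuned, non-uniform angles. Without such tuning, sine statistics for related unitary models were predicted non-rigorously by Tanner (2001) and Gnutzmann and Altland (2004). For sparse symmetric matrices, see He, Huang and Wang (2026) and the references there.

This paper answers the question affirmatively in even dimensions. Section 2 reduces it to a sum of characters, using symmetric and exterior powers as in Bump and Gamburd (2006) and Huckleberry, Püttmann and Zirnbauer (2016). Section 3 treats characters of low degree. The others are traces of an operator whose norm is bounded in section 4 and whose significant singular values are counted in section 5.

### 1.1 The Sampler

Let $R_l(\theta)$ be the rotation by $\theta$ in the plane of coordinates $l,l+1$. A *sweep* is a product $QP$, where $P$ is a uniform permutation matrix and
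$$Q=R_{n-1}(\theta_{n-1})\cdots R_1(\theta_1),$$
with uniform angles, all independent. The sampler outputs
$$\Theta=(Q_1P_1\cdots Q_{M_1}P_{M_1})\,F\,(Q'_1P'_1\cdots Q'_{M_2}P'_{M_2}),$$
where the sweeps are independent and $F\in O(n)$ is fixed. Let $\mu$ be Haar measure on $O(n)$. Counting parameters shows that the law of $\Theta$ is singular with respect to $\mu$ when $M_1+M_2<n/2$.

Call an orthogonal matrix *$K$-flat* if its entries have modulus at most $K/\sqrt n$. For even $n$, the sampler takes $F$ to be the discrete Fourier transform of $\mathbb C^{n/2}=\mathbb R^n$, which is $\sqrt2$-flat. For odd $n$ its choice of $F$ fixes a coordinate, and that choice is not covered here.

### 1.2 Main Result

**Proposition 1.1.** *Fix an integer $r\ge1$, and put $\delta=1/(400r^2)$ and $\eta=\delta/20$. Let $n\ge n_0(r)$, let $F$ be $K_0$-flat with $K_0\le n^\eta$, and let $M_1+M_2\ge1$. If $f(g)$ is a polynomial of degree at most $r$ in the traces $\operatorname{tr}g^j$, $1\le j\le n^{1+\eta}$, then*
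$$\Big|\mathbb Ef(\Theta)-\int f\,d\mu\Big|\le \frac{K_0^4\log^{21}n}{n}\sqrt{\operatorname{Var}_\mu f}+e^{-\log^2n}\,\|f\|_\infty .$$

**Corollary 1.2.** *Let $F$ be $n^{o(1)}$-flat, let $M_1+M_2\ge1$, and let $e^{i\vartheta_j}$ be the eigenvalues of $\Theta$. For fixed $\vartheta_0\in(0,\pi)$, the points $n(\vartheta_j-\vartheta_0)/2\pi$ converge in distribution to the determinantal process with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$. All correlation measures converge vaguely.*

*Proof.* For continuous $\varphi=O((1+x^2)^{-1})$, put
$$S(\varphi)=\sum_j\sum_{k\in\mathbb Z}\varphi\big(n(\vartheta_j+2\pi k-\vartheta_0)/2\pi\big).$$
Under $\mu$, on each component of $O(n)$, the eigenangles in $(0,\pi)$ are determinantal. The kernel is $O(n)$ and rescales to the sine kernel (Meckes, 2019, Chapter 3). Hence every Haar moment of $S(\varphi)$ is bounded in $n$, and joint moments for compactly supported test functions converge to those of the sine process.

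If $\varphi$ is band-limited, Poisson summation makes $S(\varphi)$ an affine function of the $\operatorname{tr}g^j$ with $j=O(n)$. Also $\|S(\varphi)\|_\infty=O(n)$. By Proposition 1.1, joint moments of such statistics under the two laws differ by $o(1)$.

Fix a band-limited $\psi_0$ comparable to $(1+x^2)^{-1}$. Given compactly supported $\varphi_1,\dots,\varphi_r$ and $\epsilon>0$, convolution with a narrow Fejér kernel gives band-limited $\psi_a$ with $|\varphi_a-\psi_a|\le\epsilon\psi_0$. Then
$$\Big|\prod_aS(\varphi_a)-\prod_aS(\psi_a)\Big|\le C\epsilon\,S(\psi_0)^r,$$
which has expectation $O(\epsilon)$ under both laws. So all joint moments converge, and they determine the sine process. ∎

## 2 Reduction to Characters

From now on $n$ is large, and $c,C>0$ depend only on $r$.

### 2.1 Conditioning

Let $W$ be the group of signed permutation matrices with an even number of minus signs. Uniform even signs are independent signs conditioned on an event of probability $1/2$. Hoeffding's inequality therefore gives, for real $a_j$ and $b>0$,
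$$\mathbb P\Big(\sum_j\varepsilon_ja_j>b\Big)\le2\exp\Big(-\frac{b^2}{2\sum_j a_j^2}\Big).\tag{1}$$

Put $m=\lfloor n/3\rfloor$. Call the angles $\theta_{3a-2},\theta_{3a-1}$, $1\le a\le m$, *free*, and the other angles *frozen*.

**Lemma 2.1.** *The eigenvalues of $\Theta$ have the law of those of $UQw$, where $U\in O(n)$, $Q$ and $w$ are independent and $w$ is uniform on $W$. Outside an event of probability at most $\frac12e^{-\log^2n}$, determined by $U$ and the frozen angles, $UQ$ is $K$-flat for all values of the free angles, where $K=2K_0\log^5n$.*

*Proof.* Conjugate $\Theta$ to $F$ times a product of sweeps. Call the last sweep $QP$ and the remaining product $U$.

Changing the signs of coordinates $l,l+1$ is the rotation $R_l(\pi)$. Moving it past another factor of $Q$ at most reverses that factor's angle. So the law of $Q$ is invariant under even sign changes on either side, and $P$ can be replaced by $w$.

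If $U\ne F$, the same invariance inserts uniform even signs just after $F$. By (1), $U$ is then $K_0\log^2n$-flat except with probability $4n^2e^{-\log^4n/2}$.

Next, $Q_{ij}=0$ for $i<j-1$, and $|Q_{ij}|\le\prod_{l=j}^{i-1}|\sin\theta_l|$ for $i\ge j$. Let $b=\lceil\log^3n\rceil$. By Markov's inequality, except with probability $n^2(2/\pi)^{\lfloor b/3\rfloor}$, the frozen $|\sin\theta_l|$ in every window of $b$ consecutive indices have product at most $1/n$. Every column of $Q$ then has $\ell^1$ norm at most $b+2$, which proves the claim. ∎

**Setup 2.2.** Fix $U$ and the frozen angles outside the exceptional event, and write $G=UQ$. Expectations refer to $w$ and the free angles. Put $N=\lfloor rn^{1+\eta}\rfloor$, so that
$$N\ge rn,\qquad K^2N/n\le n^{\delta/4}.\tag{2}$$

### 2.2 Fock Space

The following facts are standard (Goodman and Wallach, 2009). Every irreducible representation of $O(n)$ is $V_\lambda$ or $V_\lambda\otimes\det$, where $\lambda$ is a partition with at most $n/2$ parts. Call $|\lambda|$ its *degree*. The representation $V_\lambda$ occurs in the traceless tensors of order $|\lambda|$.

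Let $L_{ij}$ be the self-adjoint generator of rotations in the plane $\{i,j\}$, with integer spectrum. The Casimir operator $\sum_{i<j}L_{ij}^2$ acts by the scalar
$$c_\lambda=\sum_i\lambda_i(\lambda_i+n-2i)\ge n|\lambda|/2.\tag{3}$$
The inequality follows from $\lambda_i^2\ge\lambda_i$ and Chebyshev's sum inequality.

Let $\Gamma$ be the unitary representation of $O(n)$ on the Fock space
$$\mathcal F=\operatorname{Sym}(\mathbb C^n\otimes\mathbb C^r)\otimes\Lambda(\mathbb C^n\otimes\mathbb C^r).$$
A basis monomial specifies, at each *site* $l\le n$, the exponents of $r$ commuting and $r$ anticommuting variables. The *occupation* $\nu_l$ is the degree in the commuting variables at site $l$. Let $\mathcal F_N$ be the subspace where $\sum_l\nu_l\le N$. Let $\mathcal H\subset\mathcal F_N$ consist of the $W$-invariant vectors, and let $\Pi$ be the projection onto $\mathcal H$.

If $h_a,e_b$ are the characters of the symmetric and exterior powers of $\mathbb C^n$, then $\operatorname{tr}g^j=\sum_{a+b=j}(-1)^{b-1}b\,h_a(g)e_b(g)$. So $f$ is a combination of irreducible characters occurring in $\mathcal F_N$. By orthonormality, each nontrivial coefficient has modulus at most $\sqrt{\operatorname{Var}_\mu f}$. In view of Lemma 2.1, Proposition 1.1 follows from
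$$\sum_{\chi}|\mathbb E\chi(Gw)|\le CK^4/n,\tag{4}$$
where $\chi$ runs over the nontrivial irreducible characters occurring in $\mathcal F_N$. If $V\subset\mathcal F_N$ has character $\chi$, then $\mathbb E\chi(Gw)$ is the trace on $V$ of
$$X=\Pi\,\Gamma(U)\,\overline Q\,\Pi,\qquad \overline Q=\mathbb E\Gamma(Q).$$

Permutations act on monomials by permuting them up to sign, so invariants can be bounded by counting orbits. Put
$$\Delta(D)=(n+1)^{2^r(D+1)^r},\qquad H=2^r(N+1)^r.$$
On any set of sites, the permutation-invariant vectors with all occupations at most $D$ span at most $\Delta(D)$ dimensions. Likewise,
$$\dim\{\text{part of }\mathcal H\text{ with at most }s\text{ occupations above }D\}\le\Delta(D)H^s.\tag{5}$$
Taking $D=n^{1/(2r)}$ and $s=N/D$ gives
$$\dim\mathcal H\le\exp\big(n^{1-1/(3r)}\big).\tag{6}$$

### 2.3 Coherent States

For $x=(x_1,\dots,x_n)\in(\mathbb C^r)^n$, let $e_x=e^{-|x|^2/2}\sum_kx^{\otimes k}/\sqrt{k!}$, a unit vector in the symmetric factor of $\mathcal F$. Let $dx$ be Lebesgue measure divided by $\pi^{rn}$, and define
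$$\operatorname{Op}(\varphi)=\int\varphi(x)\,|e_x\rangle\langle e_x|\,dx.$$
Then $\operatorname{Op}(1)=I$, and a product over sites is sent to a tensor product (Folland, 1989).

A unit vector $v\in\mathcal F$ thus has a probability density $\rho_v(x)=\|\langle e_x|v\rangle\|^2$, its Husimi density. The norm is taken in the exterior factor. Two properties will be used.

**(a)** If $x\sim\rho_v$, then $gx\sim\rho_{\Gamma(g)v}$. In particular, for $v\in\mathcal H$ the law of $x$ is invariant under even sign changes of the $x_l$.

**(b)** If $\varphi$ depends only on the $|x_l|^2$, then $\operatorname{Op}(\varphi)$ is a function of the occupations. It is the mean of $\varphi$ when the $|x_l|^2$ are independent Gamma variables of shapes $\nu_l+r$.

So the moduli of $x\sim\rho_v$ can be sampled by first measuring the occupations in $v$ and then drawing these Gamma variables. For large $D$, conditionally on the occupations,
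$$\mathbb P(|x_l|^2>2D)\le e^{-cD}\ \text{ if }\nu_l\le D,\qquad \mathbb P(|x_l|^2\le D/2)\le e^{-cD}\ \text{ if }\nu_l>D.\tag{7}$$
For $v\in\mathcal H$ one also has $\mathbb P(|x|^2>4N)\le e^{-cn}$.

## 3 Characters of Low Degree

**Proposition 3.1.** *The characters of degree at most $n^{1/20}$ contribute at most $CK^4/n$ to (4).*

*Proof.* Let $d\le n^{1/20}$. Every multi-index of length $d$ omits at least two values, so no nonzero tensor of order $d$ changes sign under all transpositions of coordinates. Hence $V_\lambda\otimes\det$ has no $W$-invariants and contributes nothing. This includes $\lambda=\emptyset$.

Let $v\in(\mathbb C^n)^{\otimes d}$ be a traceless, $W$-invariant unit tensor. Its entry $v_\alpha$ at a multi-index depends only on the partition $\alpha$ of $\{1,\dots,d\}$ that records equal indices. The entry vanishes unless all blocks are even. Let $|\alpha|$ be the number of blocks, and let
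$$m_\alpha=|v_\alpha|\,n(n-1)\cdots(n-|\alpha|+1)$$
be the $\ell^1$ mass of these entries.

If all blocks have size at least four, Cauchy–Schwarz gives $m_\alpha\le n^{d/8}$. If some block has size two, contracting its two positions gives
$$(n-|\alpha|+1)v_\alpha+\sum_{\alpha'}v_{\alpha'}=0,$$
where $\alpha'$ runs over the mergers of that block with another. Thus $m_\alpha\le\sum_{\alpha'}m_{\alpha'}$. By induction $m_\alpha\le d^{|\alpha|}n^{d/8}$, and so $\|v\|_1\le d^{3d/2}n^{d/8}$.

For two such tensors, flatness gives
$$|\langle v',G^{\otimes d}v\rangle|\le(K/\sqrt n)^d\,\|v\|_1\|v'\|_1\le(Kd^3n^{-1/4})^d.$$
These tensors span at most $d^d$ dimensions, and there are none for $1\le d\le3$. The total contribution is therefore at most
$$\sum_{4\le d\le n^{1/20}}(Kd^4n^{-1/4})^d.$$
The terms with $d\le50$ sum to $O(K^4/n)$. In the others the base is at most $n^{-1/25}$, so they sum to $O(n^{-2})$. ∎

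**Remark 3.2.** The rate $1/n$ in Proposition 1.1 cannot be improved. The invariants in $V_{(4)}$ are spanned by the traceless part of $\sum_ie_i^{\otimes4}$, so
$$\mathbb E_w\chi_{(4)}(Gw)=\frac{\sum_{i,j}G_{ij}^4-3n/(n+2)}{n-3n/(n+2)}.$$
Take a normalized Hadamard matrix $F$ and one sweep, with no conditioning. Sign invariance gives $\mathbb E\sum G_{ij}^4=3-\frac2n\mathbb E\sum Q_{ij}^4$. Since $|Q_{l,l+1}|=|\sin\theta_l|$, it follows that $\mathbb E\chi_{(4)}(\Theta)\le-(\frac34+o(1))/n$.

## 4 Beyond Low Degree

Put $D_*=n^{1/60}$ and $\zeta(v)=\|\mathbf 1(|L_{12}|>D_*)\,v\|$. The sweep contracts invariant vectors of high degree for which $\zeta$ is small, and the flat matrix forces $\zeta$ to be small. The first step below is in the spirit of the detectability lemma (Anshu, Arad and Vidick, 2016).

**Lemma 4.1.** *Let $V\subset\mathcal F_N$ be irreducible with $c_\lambda>0$, and put $\gamma=c_\lambda/(6n^2D_*^2)$. Every unit vector $v\in V\cap\mathcal H$ satisfies*
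$$\|\overline Qv\|^2\le(1+\gamma)^{-\lfloor m/2\rfloor}+3n^2\zeta(v)^2.$$

*Proof.* Let $p_a$ and $p'_a$ be the projections obtained by averaging over rotations in the planes $B_a=\{3a-1,3a\}$ and $\{3a-2,3a-1\}$. Then
$$\overline Q=(u_mp_mp_m')\cdots(u_1p_1p_1'),$$
where the unitaries $u_a$ come from the frozen angles. The factor $u_ap_ap'_a$ commutes with $p_b$ for $b>a$.

For any two orthogonal projections,
$$\|z\|^2-\|pp'z\|^2=\|z-p'z\|^2+\|p'z-pp'z\|^2\ge\tfrac12\|z-pp'z\|^2\ge\tfrac12\|z-pz\|^2.$$
Put $k_a=(1+p_a)/2$ and $\phi_a=\langle v,k_1\cdots k_av\rangle$. Applying the inequality for $a=m,\dots,1$ in turn gives $\|\overline Qv\|^2\le\phi_m$.

For $a\ge2$, the Casimir identity reads
$$c_\lambda\phi_a=\sum_{i<j}\langle v,k_1\cdots k_aL_{ij}^2v\rangle.$$
Given $i,j$, choose a four-element set $A\supset\{i,j\}$ such that each $B_b$ is inside $A$ or disjoint from it. Write $k_1\cdots k_a=\kappa\kappa'$, where $\kappa$ collects the at most two factors inside $A$. The vector $z=\kappa'^{1/2}v$ is invariant under permutations of $A$. The Casimir operator $C_A$ of $SO(A)$ dominates $L_{ij}^2$ and commutes with the contraction $\kappa$. Therefore
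$$|\langle v,\kappa\kappa'L_{ij}^2v\rangle|\le\|L_{ij}\kappa z\|\,\|L_{ij}z\|\le\langle z,C_Az\rangle=6\langle v,\kappa'L_{ij}^2v\rangle.$$
Dropping factors and permuting coordinates bounds this by $6\langle v,k_1\cdots k_{a-2}L_{B_{a-1}}^2v\rangle$.

Now use
$$L_{B_{a-1}}^2\le2D_*^2(1-k_{a-1})+c_\lambda\mathbf 1(|L_{B_{a-1}}|>D_*).$$
Summing over $i<j$, and using $\phi_a\le\phi_{a-1}$, gives
$$\phi_a\le\gamma^{-1}(\phi_{a-2}-\phi_a)+3n^2\zeta(v)^2.$$
So $\tilde\phi_a=\phi_a-3n^2\zeta(v)^2$ satisfies $(1+\gamma)\tilde\phi_a\le\tilde\phi_{a-2}$. Iterating from $\phi_0=1$ proves the lemma. ∎

**Lemma 4.2.** *If $g$ is $K$-flat and $v\in\mathcal H$ is a unit vector, then $\zeta(\Gamma(g)v)\le\exp(-n^{1/70})$.*

*Proof.* The operator $L_{12}$ commutes with $\nu_1+\nu_2$, and $|L_{12}|\le\nu_1+\nu_2+2r$. So it suffices to bound the probability that $\nu_l>D_*/3$ in $\Gamma(g)v$, for $l=1,2$.

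By (a) and (7), this is at most $2\mathbb P(|(gx)_l|^2>D_*/6)$, where $x\sim\rho_v$. Apply (1) to each real coordinate of $(gx)_l$ on the event $|x|^2\le4N$. The resulting bound is
$$C\exp\big(-cD_*n/(K^2N)\big)+Ce^{-cn},$$
and (2) completes the proof. ∎

**Proposition 4.3.** *On every irreducible $V\subset\mathcal F_N$ of degree above $n^{1/20}$, one has $\|X\|\le\exp(-n^{1/80})$.*

*Proof.* Suppose the norm $\beta$ is positive. Choose unit vectors $v,v'\in V\cap\mathcal H$ with $Xv=\beta v'$ and $X^*v'=\beta v$. Then $\beta v=\mathbb E\,\Gamma(wG^T)v'$, and every $wG^T$ is $K$-flat. Lemma 4.2 gives $\beta\zeta(v)\le\exp(-n^{1/70})$.

Also $\beta\le\|\overline Qv\|\le1$, and $\gamma\ge n^{-1+1/60}/12$ by (3). Lemma 4.1 now yields
$$\beta^4\le\exp(-cn^{1/60})+3n^2\exp(-2n^{1/70}).\qquad∎$$

## 5 Counting Singular Values

Proposition 4.3 is too weak to be multiplied by the dimension bound (6). This section shows that the effective dimension is much smaller. Write $\|\cdot\|_{\rm tr}$ for the trace norm.

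**Proposition 5.1.** *There is a projection $\Pi_0\le\Pi$ of rank at most $\exp(n^{1/100})$ such that every $K$-flat $g$ satisfies*
$$\|\Pi\,\Gamma(g)(\Pi-\Pi_0)\|_{\rm tr}\le\exp(-n^\delta).$$

### 5.1 Choice of Scale

Put $J=2/\delta$ and $D_k=n^{\delta(1+k/J)}$ for $0\le k\le J$. The *profile* of a monomial is $\sigma=(s_0,\dots,s_J)$, where $s_k$ counts the sites with occupation above $D_k$. Since $W$ preserves profiles, $\Pi=\sum_\sigma\Pi_\sigma$, where $\Pi_\sigma$ projects onto the part of $\mathcal H$ with profile $\sigma$.

Let $\Pi_0$ be the sum of the $\Pi_\sigma$ with $s_J\le n^{3r\delta}$. By (5), its rank is at most $\exp(n^{4r\delta})\le\exp(n^{1/100})$.

Fix two profiles $\sigma,\sigma'$ occurring in $\mathcal H$, with $s_J>n^{3r\delta}$. Since $n^{J\delta/2}=n$, some $k<J$ satisfies
$$\max(s_k,s'_k)\le n^{\delta/2}s,\qquad\text{where }s=\max(s_{k+1},s'_{k+1}).$$
Fix this $k$. Then $n^{3r\delta}<s\le N/D_0\le n^{1-\delta/2}$, and $\Delta(D_J)\le e^s$. By (5), both $\Pi_\sigma$ and $\Pi_{\sigma'}$ have rank at most $e^{Cs\log n}$. Put
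$$t=\sqrt{D_k}\,\log^2n,\qquad u=\lceil s/\log n\rceil,$$
and note that $t=o(\sqrt{D_{k+1}})$. For $\tau\in(\mathbb C^r)^n$ define
$$A_\tau=\{y:\ |y_l-\tau_l|\le2t\text{ for all but at most }u\text{ sites}\}.$$
Let $\rho_\sigma$ be the sum of $\rho_v$ over an orthonormal basis of the range of $\Pi_\sigma$. The next two lemmas hold equally for $\sigma'$.

### 5.2 Two Estimates

The first estimate uses Maurey's empirical method, as in the work of Rudelson and Vershynin (2008) on Fourier matrices.

**Lemma 5.2.** *For every $K$-flat $g$ there is a union $\mathcal A$ of at most $e^s$ sets $A_\tau$ such that*
$$\rho_\sigma\{x:gx\notin\mathcal A\}\le e^{-s\log^2n}\operatorname{rank}\Pi_\sigma.$$

*Proof.* Let $x\sim\rho_v$ for a unit vector $v$ in the range of $\Pi_\sigma$. Write $x=x^++x^-$, where $x^+$ keeps the sites with $|x_l|^2>2D_k$. By (b) and (7), except with probability $e^{-cn}+(ne^{-cn^\delta})^s$, one has $|x|^2\le4N$ and $x^+$ occupies at most $s_k+s$ sites.

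On this event, $x^+$ has $\ell^1$ norm at most $a=(16rNn^{\delta/2}s)^{1/2}$ as a vector of $\mathbb R^{2rn}$. So it is the mean of a random vector taking values among the $4rn$ signed basis vectors of length $a$. The images of these vectors under $g$ have coordinates of modulus at most $aK/\sqrt n$.

Average $\ell=\lfloor s/\log^2n\rfloor$ independent copies and apply $g$. By Hoeffding's inequality and (2), a given real coordinate differs from that of $gx^+$ by more than $t/\sqrt{2r}$ with probability at most
$$2\exp\Big(-\frac{\ell t^2n}{4ra^2K^2}\Big)\le2\exp(-n^{\delta/4}).$$
Hence some outcome $\tau$ is within $t$ of $gx^+$ at every site. There are at most $(4rn)^\ell\le e^s$ possible outcomes, and the list does not depend on $x$ or $v$. Let $\mathcal A$ be the union of the corresponding sets $A_\tau$.

It remains to bound the probability that $|(gx^-)_l|>t$ at $u$ or more sites. In that case some $\xi\in\{0,\pm1\}^{2rn}$ with $u$ nonzero entries has $\langle\xi,gx^-\rangle>ut/\sqrt{2r}$. As a linear form in the signs of the $x_l$, this inner product has squared coefficients summing to at most $2D_k|g^T\xi|^2=2D_ku$. By (a) and (1), the probability is at most
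$$2(4rn)^u\exp\big(-u\log^4n/(8r)\big).$$
Each exceptional probability is $o(e^{-s\log^2n})$. Summing over a basis proves the lemma. ∎

The second estimate uses permutation invariance: an invariant vector is unlikely to have its large occupations at prescribed sites.

**Lemma 5.3.** *For every $\tau$, one has $\rho_\sigma(A_\tau)\le e^{Cs}\,n^{-\delta s_{k+1}/2}$.*

*Proof.* Let $E_l=\operatorname{Op}(\mathbf 1\{|y_l-\tau_l|\le2t\})$. It acts at site $l$ and satisfies $0\le E_l\le I$. Its trace on the symmetric factor at that site is $(4t^2)^r/r!\le n^{2r\delta}$. With $\omega=1/(2n^3H)$,
$$\rho_\sigma(A_\tau)\le\omega^{-u}\operatorname{tr}\Big(\Pi_\sigma\prod_l(E_l+\omega)\Big),\qquad\omega^{-u}\le e^{Cs}.$$
Let $T=\{l:|\tau_l|\ge\frac12\sqrt{D_{k+1}}\}$ and $q_l=\mathbf 1(\nu_l>D_k)$. Define
$$Z_l=2q_lE_lq_l\quad(l\in T),\qquad Z_l=\mathbf 1(\nu_l\le D_{k+1})\quad(l\notin T).$$

In both cases $E_l\le Z_l+\omega$. For $l\notin T$, the ball defining $E_l$ lies in $\{|y_l|^2\le D_{k+1}/2\}$, so (b) and (7) apply. For $l\in T$, it lies in $\{|y_l|^2>2D_k\}$, so
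$$E_l\le2q_lE_lq_l+2(1-q_l)E_l(1-q_l)\le Z_l+2e^{-cn^\delta}.$$
Expanding the product gives
$$\rho_\sigma(A_\tau)\le e^{Cs}\sum_{S\subset\{1,\dots,n\}}(2\omega)^{|S|}\operatorname{tr}(\Pi_\sigma Z^S),\qquad Z^S=\prod_{l\notin S}Z_l.\tag{8}$$

Fix $S$. Let $T'=T\setminus S$, let $Y$ be the complement of $T\cup S$, and put $q=\prod_{l\in T'}q_l$. The factors indexed by $Y$ annihilate $\Pi_\sigma$ unless
$$|T'|+|S|\ge s_{k+1}.\tag{9}$$
Averaging $q$ over permutations gives
$$\|q\Pi_\sigma q\|=\|\Pi_\sigma q\Pi_\sigma\|\le(s_k/n)^{|T'|}.\tag{10}$$
It will now be shown that
$$\operatorname{tr}(\Pi_\sigma Z^S)\le e^sH^{|S|}n^{-\delta|T'|/2}.\tag{11}$$

Suppose first that $s_k\le n^{1-3r\delta}$. Let $\Pi^Y$ project onto the vectors that are invariant under permutations of $Y$ and have $\nu_l\le N$ for $l\in S$. Its range contains that of $q\Pi_\sigma q$. So (10) gives $q\Pi_\sigma q\le(s_k/n)^{|T'|}\Pi^Y$. Moreover $Z^S=qZ^Sq$, and the trace of $\Pi^YZ^S$ factors over $T'$, $S$ and $Y$. Hence
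$$\operatorname{tr}(\Pi_\sigma Z^S)\le\big(2^{r+1}n^{2r\delta}s_k/n\big)^{|T'|}H^{|S|}\Delta(D_J),$$
which implies (11).

Otherwise $s\ge n^{1-4r\delta}$, so $\dim\mathcal H\le e^s$ by (6). Since $Z^S\le2^{|T'|}q$, the trace is at most $e^s(2s_k/n)^{|T'|}$ by (10). Now $2s_k/n\le2N/(nD_0)\le n^{-\delta/2}$, and (11) follows again.

By (9) and (11), the sum in (8) is at most
$$e^sn^{-\delta s_{k+1}/2}\sum_Sn^{-2|S|}\le2e^sn^{-\delta s_{k+1}/2}.\qquad∎$$

### 5.3 Completion of the Proofs

*Proof of Proposition 5.1.* Insert $\operatorname{Op}(1)=I$, and bound the trace norm of each integrand by a product of Hilbert–Schmidt norms. This gives
$$\|\Pi_{\sigma'}\Gamma(g)\Pi_\sigma\|_{\rm tr}\le\int\sqrt{\rho_{\sigma'}(gx)\,\rho_\sigma(x)}\,dx.$$
Take $\mathcal A$ from Lemma 5.2 for $(g,\sigma)$, and $\mathcal A'$ for $(g^T,\sigma')$.

By Cauchy–Schwarz and the rank bounds, each of the regions $\{gx\notin\mathcal A\}$ and $\{x\notin\mathcal A'\}$ contributes at most $\exp(Cs\log n-\frac12s\log^2n)$. By Lemma 5.3, the remaining region contributes at most
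$$\sqrt{\rho_{\sigma'}(\mathcal A)\,\rho_\sigma(\mathcal A')}\le e^{Cs}n^{-\delta s/4}.$$
The total is at most $e^{-s}\le\exp(-n^{3r\delta})$. Summing over the at most $(n+1)^{2J+2}$ pairs of profiles proves the proposition. ∎

*Proof of Proposition 1.1.* Let $X_>$ be $X$ followed by the projection onto the components of degree above $n^{1/20}$. These components contribute at most $\|X_>\|_{\rm tr}$ to (4).

The operator $X$ is an average of operators $\Pi\Gamma(G)\Pi$ with $G$ $K$-flat. Propositions 4.3 and 5.1 therefore give
$$\|X_>\|_{\rm tr}\le\|X_>\|\operat{}{}\,\mathrm{rank}\,\Pi_0+\|X(\Pi-\Pi_0)\|_{\rm tr}\le\exp(n^{1/100}-n^{1/80})+\exp(-n^\delta).$$
Together with Proposition 3.1, this proves (4). ∎

## 6 Discussion

One sweep turns a flat orthogonal matrix into a matrix with Haar's local eigenvalue statistics. This gives an asymptotic explanation for the negative findings of eigenvalue tests. After one sweep, the mean of any standardized, polynomially bounded statistic in Proposition 1.1 is within $n^{-1+o(1)}$ of its Haar value, while the law of the matrix is still singular. Passing such a test is therefore no evidence that the matrix has mixed.

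The result does not give convergence of the whole spectrum in total variation. It also does not control the full statistic $T_z^{(N)}$ of Sepehri (2016), which sums over all characters. Two other cases remain open: the original Fourier factor in odd dimensions, and the model $Fw$ with no rotations. Only section 4 uses the rotations.
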